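\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\TO}{\widetilde{\mathcal O}}
\newcommand{\oQ}{\overline Q}
\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\begin{document}

\title{Local-variance-aware reinforcement learning in linear MDPs\\ and the optimal range-dependent regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

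\begin{abstract}
This paper presents LAVA, an efficient algorithm for linear MDPs whose regret can fall below the variance-aware rate $\TO(d\sqrt{HK\G})$. Here $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes, and $\G$ the total variance of the optimal value function. LAVA cuts the value function into horizontal layers and regresses each layer separately. The leading transition term of its regret is $\TO(d\sqrt{HK\LL})$, where the \emph{local variance} $\LL$ takes a maximum over value levels in place of a sum. It never exceeds $\G$ and can be smaller by a factor of order $d$. We use this to determine the range-dependent regret. If the optimal values of the successors of every state-action pair lie within $\Phi\ge1$ of each other, Li and Sun obtained regret $\TO(dH\Phi\sqrt K)$, and no bound through $\G$ can lower the exponent of $\Phi$. We show that the minimax regret is $\widetilde\Theta(dH\min\{\Phi^{3/4},\sqrt H\}\sqrt K)$ for $d\ge12H^{1/3}$ and polynomially large $K$. If $\Phi$ bounds only the $L^p$ norm of the value differences, with $p\ge2$, the optimal exponent is $\max\{3/4,\,p/(2p-2)\}$. For value differences, a third moment is therefore as good as boundedness, and no lower moment is. The rewards need only finite variances.
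\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent has to learn its environment while acting in it, and the cost of doing so is measured by its regret against an optimal policy. For large state spaces, the basic model in which to study this cost is the linear Markov decision process (MDP) of \citet{jin}. With $d$ features, horizon $H$ and $K$ episodes, its worst-case regret is $\widetilde\Theta(d\sqrt{H^3K})$ for large $K$ \citep{zhou21,he,agarwal}.

Many environments are easier than the worst case. \citet{lisun} proposed the algorithm VARA, whose regret $\TO(d\sqrt{H\G^*K})$ scales with the variance $\G^*$ of the rewards and optimal values met by the agent, even for heavy-tailed rewards. \citet{huang} weakened the moment conditions on the rewards, and \citet{zhao26} removed a $K^{1/4}$ lower-order term. One application in \citet{lisun} concerns environments in which no single transition is decisive. Let $\Phi_{\rm succ}$ be the largest difference between the optimal values of two successors of one state-action pair, and let $\sigma_R^2$ bound the reward variance. Their bound then becomes
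\begin{equation}\label{eq:old}
\TO\Big(dH\sqrt{(\sigma_R^2+\Phi_{\rm succ}^2)K}\Big).
\end{equation}

However, it does not seem to have been asked whether the dependence on $\Phi_{\rm succ}$ in \eqref{eq:old} is correct. It looks correct, because both steps of its derivation are sharp. The variance-aware bound is attained in the worst case, and a value that performs a random walk with steps of size $\Phi_{\rm succ}$ accumulates variance $H\Phi_{\rm succ}^2$. We show that the two steps cannot be sharp on the same instance.

\paragraph{Our contributions}
We propose \underline{La}yered \underline{Va}lue regression (LAVA) and prove three results.

First, LAVA has regret $\TO(d\sqrt{HK\LL}+dH\sigma_R\sqrt K+d^5H^7)$ on every linear MDP (Theorem~\ref{thm:main}). The local variance $\LL$ charges each stage only for the interval of values that carries the most variance. It is at most the total transition variance $\G$. It can be smaller by a factor of order $d$, which is the largest possible gain up to a logarithm. To our knowledge, this is the first bound for general linear MDPs whose $\sqrt K$ term improves on the total variance.

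Second, this replaces $\Phi_{\rm succ}^2$ in \eqref{eq:old} by $\Phi_{\rm succ}^{3/2}$ whenever $\Phi_{\rm succ}\ge1$ (Theorem~\ref{thm:moment}). A bound on the third moment of the value differences gives the same rate. A bound on the $p$-th moment, for $2\le p\le3$, gives the power $p/(p-1)$ in place of $3/2$. The algorithm knows neither $p$ nor the bound.

Third, all these exponents are optimal (Theorem~\ref{thm:lower}). \citet{lisun} showed that rewards with finite variance are as easy as bounded rewards. For value differences the analogous statement is false, and the threshold is the third moment.

\paragraph{Outline}
Section~\ref{sec:pre} sets up the model and defines the local variance. Section~\ref{sec:lava} presents LAVA and its regret, and Section~\ref{sec:range} gives the range-dependent and moment-dependent rates. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

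\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $x_{[a,b]}$ for the point of $[a,b]$ nearest to $x$. The Euclidean norm is $\|x\|$, and $\|x\|_A=\sqrt{x^\top Ax}$. The symbol $\mathcal O$ hides absolute constants, while $\TO$ and $\widetilde\Theta$ also hide powers of $\log(2dHK/\delta)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Linear MDP with Heavy-tailed Rewards}

We consider an episodic MDP with a countable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, transition kernels $\PP_h$ and mean rewards $r_h\in[0,1]$. A state-action pair is written $z=(s,a)$. The mean and variance of $f(s')$ under $s'\sim\PP_h(\cdot|z)$ are $\PP_hf(z)$ and $\VV_hf(z)$. The value function of a policy is $V_h^\pi$, the optimal value functions are $V_h^*$ and $Q_h^*$, and all value functions vanish at stage $H+1$.

\begin{defn}[Linear MDP]
The MDP is linear if there are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, and unknown $\theta_h\in\mathbb R^d$ and $\mu_h:\mathcal S\to\mathbb R^d$, such that
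\[
r_h(z)=\langle\phi(z),\theta_h\rangle,\qquad \PP_h(s'|z)=\langle\phi(z),\mu_h(s')\rangle .
\]
We require $\|\theta_h\|\le\sqrt d$, and $\|\sum_sf(s)\mu_h(s)\|\le\sqrt d$ whenever $|f|\le1$.
\end{defn}

\begin{asmp}[Bounded variance]\label{asmp}
Given the past and the current pair $z$, the reward at stage $h$ has mean $r_h(z)$ and variance at most a known number $\sigma_R^2$.
\end{asmp}

\paragraph{Learning protocol}
In episode $k$ the environment picks an initial state $s_{1,k}$, which may depend on the past. The agent runs a policy $\pi_k$ and observes the pairs $z_{h,k}=(s_{h,k},a_{h,k})$, the rewards $R_{h,k}$ and the next states $s_{h+1,k}$. Its regret is $\Reg(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_{1,k})$. As in \citet{lisun}, $\widetilde d_h$ denotes the average over $k\in[K]$ of the law of the stage-$h$ pair when $\pi_k$ is run from $s_{1,k}$.

\subsection{Local Variance}

For $j\in[H]$, the $j$-th \emph{layer} of $x\in[0,H]$ is $c_j(x)=(x-j+1)_{[0,1]}$, so that $x=\sum_jc_j(x)$. Let $Y=V_{h+1}^*(s')$ with $s'\sim\PP_h(\cdot|z)$, and put
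\[
C_h(i,j|z)=\mathrm{Cov}\big(c_i(Y),c_j(Y)\big),\qquad C_h(i,j)=\sum_z\widetilde d_h(z)\,C_h(i,j|z).
\]
For $i<j$ we have $c_ic_j=c_j$, and hence
\begin{equation}\label{eq:cov}
C_h(i,j|z)=\big(1-\E c_i(Y)\big)\,\E c_j(Y).
\end{equation}
Up to rounding, this is the probability that two independent successors straddle the layers from $i$ to $j$. The number of these layers is $n_{ij}=|i-j|+1$.

\begin{defn}[Total and local variance]
The total variance is $\G=\sum_h\G_h$ and the local variance is $\LL=\sum_h\LL_h$, where
\[
\G_h=\sum_z\widetilde d_h(z)\,\VV_hV_{h+1}^*(z)=\sum_{i,j\in[H]}C_h(i,j),\qquad \LL_h=\max_{i,j\in[H]}n_{ij}^2\,C_h(i,j).
\]
\end{defn}

The quantity $\G$ is the transition part of the occupancy-weighted variance in the definition of $\G^*$. Like $\G^*$, both $\G$ and $\LL$ depend on the policies played.

\section{Local-variance-aware Regret for Linear MDPs}\label{sec:lava}

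\subsection{High-level Algorithm Description}

VARA and its successors estimate $\PP_hV$ by one weighted regression with response $V(s')$. In a linear MDP, every function of the next state has a linear conditional mean, so each layer $c_j(V(s'))$ can be regressed separately. The benefit is that a transition whose successors all lie above layer $j$, or all below it, is a \emph{noiseless} observation for that layer.

Suppose for intuition that every transition is noisy in just one layer, and that layer $j$ accumulates variance $\Lambda_j$. Layer $j$ then has to learn from noisy data only the $d_j$ directions that the other transitions do not span. These dimensions add up to at most $d$, which suggests a cost of $\sum_jd_j\sqrt{\Lambda_j}\le d\max_j\sqrt{\Lambda_j}$. The bound for a single regression is $d(\sum_j\Lambda_j)^{1/2}$.

In general a transition is noisy in many layers, with different and unknown variances. LAVA therefore keeps one regression for each layer $j$, variance level $q$ and width $w$. This regression uses the transitions that have variance at most $q$ in layer $j$ and are noisy at level $q$ in at most about $w$ layers. Its confidence radius counts only the dimensions learned from noisy data.

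\subsection{Detailed Algorithm Description}

Let $\iota=C_0\log(2dHK/\delta)$ for a large absolute constant $C_0$, and let $N=d^3H^3\iota^7$. Let $\mathcal I$ be the set of pairs $\alpha=(q,w)$ with
\[
q\in\{2^i/K:0\le i\le\lceil\log_2(3NHK)\rceil\},\qquad w\in\{2^i:0\le i\le\lceil\log_2H\rceil\}.
\]
Each stage has its own regressions. We drop $h$ from their notation and write $\phi_k=\phi(z_{h,k})$.

\paragraph{Transition estimation}
Once $z_{h,k}$ is known, LAVA computes an estimate $u_{j,k}$ of the variance of each layer, by \eqref{eq:u} below. Episode $k$ is \emph{admitted} by $\alpha=(q,w)$ if
\begin{equation}\label{eq:admit}
\sum_{i=1}^H\min\{u_{i,k},q\}\le wq .
\end{equation}
Set $J_k^\alpha=\{j:u_{j,k}\le q\}$ if it is admitted, and $J_k^\alpha=\emptyset$ otherwise. Regression $(\alpha,j)$ uses the episodes $T_{\alpha,j}^k=\{t<k:j\in J_t^\alpha\}$. Its Gram matrix, norm, weights and leverages are
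\begin{align*}
\Sigma_{\alpha,j}^k&=\frac1dI+\sum_{t\in T_{\alpha,j}^k}\frac{\phi_t\phi_t^\top}{\sigma_{\alpha,t}^2},&
\|x\|_{\alpha,j,k}&=\|x\|_{(\Sigma_{\alpha,j}^k)^{-1}},\\
\sigma_{\alpha,k}^2&=\max\Big\{q,\ N\max_{i\in J_k^\alpha}\|\phi_k\|_{\alpha,i,k}\Big\},&
\ell_{\alpha,j,k}&=\|\phi_k\|_{\alpha,j,k}^2/\sigma_{\alpha,k}^2,
\end{align*}
where an empty maximum is zero. Note that all layers share the weight $\sigma_{\alpha,k}$. The \emph{noisy dimension}, radius and bonus of the regression are
\[
\gamma_{\alpha,j}^k=\sum_{t\in T_{\alpha,j}^k}\ell_{\alpha,j,t}\frac{u_{j,t}}q,\qquad
\beta_{\alpha,j}^k=7\sqrt{\iota\gamma_{\alpha,j}^k}+5,\qquad
b_{\alpha,j}^k(z)=\beta_{\alpha,j}^k\|\phi(z)\|_{\alpha,j,k}.
\]
For $f:\mathcal S\to[0,1]$, the estimate of $\PP_hf$ and the upper and lower confidence bounds are
\begin{gather*}
\widehat\PP_{\alpha,j}^kf(z)=\phi(z)^\top(\Sigma_{\alpha,j}^k)^{-1}\sum_{t\in T_{\alpha,j}^k}\sigma_{\alpha,t}^{-2}\phi_tf(s_{h+1,t}),\\
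U_j^k[f]=\min\Big\{1,\min_{\alpha}\big(\widehat\PP_{\alpha,j}^kf+b_{\alpha,j}^k\big)\Big\},\qquad
L_j^k[f]=\max\Big\{0,\max_{\alpha}\big(\widehat\PP_{\alpha,j}^kf-b_{\alpha,j}^k\big)\Big\}.
\end{gather*}

\paragraph{Reward estimation}
One further regression, with index $0$, uses all episodes. Its Gram matrix $\Sigma_0^k$, norm $\|\cdot\|_{0,k}$ and leverage $\ell_{0,k}$ are defined as above from the weights $\sigma_{0,k}^2=\max\{\sigma_R^2,1/K,N\|\phi_k\|_{0,k}\}$. Its responses are the clipped rewards $(R_{h,k})_{[-\tau_k,1+\tau_k]}$, where $\tau_k=\sigma_{0,k}\sqrt{d/\ell_{0,k}}$. This leverage-dependent threshold follows \citet{lisun}. We denote the fitted function by $\widehat r^{\,k}$ and set $b_0^k(z)=7\sqrt d\,\iota\|\phi(z)\|_{0,k}$.

\paragraph{Value iteration}
Initially $\oQ_h^0=H-h+1$ and $\uQ_h^0=0$. We always set $\oV_h^k=\max_a\oQ_h^k(\cdot,a)$ and $\uV_h^k=\max_a\uQ_h^k(\cdot,a)$. Episode $k$ starts with an \emph{update} if $k=1$, or if the product of the determinants of all Gram matrices of all stages has at least doubled since the last update. An update computes, for $h=H,\dots,1$,
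\begin{equation}\label{eq:Q}
\begin{aligned}
\oQ_h^k&=\min\Big\{\oQ_h^{k-1},\ \Big(\widehat r^{\,k}+b_0^k+\sum_jU_j^k[c_j(\oV_{h+1}^k)]\Big)_{[0,H]}\Big\},\\
\uQ_h^k&=\max\Big\{\uQ_h^{k-1},\ \Big(\widehat r^{\,k}-b_0^k+\sum_jL_j^k[c_j(\uV_{h+1}^k)]\Big)_{[0,H]}\Big\}.
\end{aligned}
\end{equation}
In the other episodes both functions are unchanged. The policy $\pi_k$ is greedy for $\oQ^k$.

\paragraph{Variance estimation}
Let $g_{h,k}=(\oQ_h^k-\uQ_h^k)_+(z_{h,k})$. The variance estimate for layer $j$ is
\begin{equation}\label{eq:u}
u_{j,k}=\Big(U_j^k[c_j^2(\oV_{h+1}^k)]-L_j^k[c_j(\uV_{h+1}^k)]^2\Big)_+(z_{h,k})+Ng_{h,k}+\frac1K .
\end{equation}
It lies in $[1/K,3NH]$ and depends only on $z_{h,k}$ and the earlier episodes.

LAVA thus consists of $\TO(H^2)$ closed-form ridge regressions, and it runs in time polynomial in $d,H,K,|\mathcal A|$ and $\iota$.

\subsection{Regret Analysis}

\begin{thm}\label{thm:main}
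Consider a linear MDP satisfying Assumption~\ref{asmp}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, LAVA achieves
\[
\Reg(K)=\TO\Big(d\sqrt{HK\LL}+dH\sigma_R\sqrt K+d^5H^7\Big).
\]
\end{thm}

The next two results compare $\LL$ with $\G$.

\begin{prop}\label{prop:compare}
In every linear MDP, $\LL_h\le\G_h\le\mathcal O(d\log(2H))\,\LL_h$ for all $h$.
\end{prop}

\begin{prop}\label{prop:walk}
Let $m\ge2$ be an integer and let $1\le\Delta\le m$ satisfy $m\Delta\le H/6$. There is a linear MDP of dimension $m+1$ with $\Phi_{\rm succ}=2\Delta$ in which $\G\ge H\Delta^2/30$ and $\LL=\mathcal O(H\Delta^2/m)$, whichever policies are played.
\end{prop}

\paragraph{Comparison with variance-aware regrets}
By Proposition~\ref{prop:compare}, Theorem~\ref{thm:main} recovers the transition term $d\sqrt{HK\G}$ of earlier work. Taking $m=\Delta\asymp\sqrt H$ in Proposition~\ref{prop:walk} gives an MDP in which $\G$ has the worst-case order $H^2$, while $\LL=\mathcal O(H^2/d)$. The improvement concerns the transition term only. Our additive term is larger than the $d^5H^4$ of \citet{zhao26}. We also treat reward noise through the uniform bound $\sigma_R$, whereas VARA adapts to it using a linear model for the second moment.

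\section{Range-dependent and Moment-dependent Regrets}\label{sec:range}

For $p\in[2,\infty]$, let
\[
\Phi_p=\sup_{h,z}\big\|V_{h+1}^*(s')-V_{h+1}^*(s'')\big\|_{L^p},\qquad \rho(p)=\max\Big\{\frac32,\ \frac p{p-1}\Big\},
\]
where $s'$ and $s''$ are independent draws from $\PP_h(\cdot|z)$. Then $\Phi_\infty=\Phi_{\rm succ}$, and $\rho(p)=3/2$ for all $p\in[3,\infty]$. We consider bounds $\Phi\ge1$, that is, at or above the scale of one reward.

\subsection{Upper Bound}

\begin{thm}\label{thm:moment}
If $\Phi_p\le\Phi$ and $\Phi\ge1$, then $\LL\le45H\min\{\Phi^{\rho(p)},H\}$ for all policies and initial states. Consequently, with probability at least $1-\delta$, LAVA achieves
\[
\Reg(K)=\TO\Big(dH\sqrt{\big(\sigma_R^2+\min\{\Phi^{\rho(p)},H\}\big)K}+d^5H^7\Big).
\]
\end{thm}

By Proposition~\ref{prop:walk}, $\G$ can be of order $H\Phi_{\rm succ}^2$ for ranges up to order $\sqrt H$. So Theorem~\ref{thm:moment} cannot be obtained by bounding the total variance.

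\paragraph{Source of the exponent}
The following picture is informal, but it guides both proofs. The local variance of a stage is large only if one value level carries much variance. That variance pushes probability mass out of the level, and only rewards can bring it back. Suppose that the mass is spread over $m$ levels at distance $\Phi$ from each other. One level then holds mass $1/m$ and carries variance at most $\Phi^2/m$. Rewards of size one can offset variance about $m\Phi$ per stage. The two limits meet at $m=\sqrt\Phi$, where both equal $\Phi^{3/2}$.

\subsection{Lower Bound}

\begin{thm}\label{thm:lower}
Let $p\in[2,\infty]$, $\Phi\ge1$, $H\ge4$, $d\ge12$ and $K\ge8d^2H^5$. If $p>3$, assume also that $d\ge12\min\{\sqrt\Phi,H^{1/3}\}$. For every algorithm there is a $d$-dimensional linear MDP with known deterministic rewards, a fixed initial state and $\Phi_p\le\Phi$, on which
\[
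\E\,\Reg(K)\ge c\,dH\sqrt{\min\{\Phi^{\rho(p)},H\}\,K}
\]
for an absolute constant $c>0$.
\end{thm}

Running LAVA with $\delta=1/(2HK)$ and combining the two theorems gives the minimax rate.

\begin{cor}
Under the conditions of Theorem~\ref{thm:lower}, let $\sigma_R\le1$ and $K\ge d^8H^{12}$. The minimax expected regret over linear MDPs with $\Phi_p\le\Phi$ is
\[
\widetilde\Theta\Big(dH\sqrt K\,\min\{\Phi^{\rho(p)/2},\sqrt H\}\Big).
\]
In particular, the minimax range-dependent regret is $\widetilde\Theta(dH\sqrt K\min\{\Phi^{3/4},\sqrt H\})$.
\end{cor}

The bound \eqref{eq:old} reaches the worst-case rate at $\Phi_{\rm succ}=H^{1/2}$. The corollary shows that the problem reaches its full difficulty only at $\Phi_{\rm succ}=H^{2/3}$.

\section{Related Work}\label{sec:related}

\paragraph{Variance-aware regret for linear MDPs}
The closest results are those of \citet{lisun}, \citet{huang} and \citet{zhao26}. For known rewards, the last of these gives $\TO(d\sqrt{H\,\mathrm{Var}_K}+d^5H^4)$, where $\mathrm{Var}_K$ is the smaller of the cumulative variances of $V^*$ and of $V^{\pi_k}$ along the trajectories. Much of LAVA comes from this line of work. The splitting of an estimate into $V^*$ and a remainder, the monotone optimistic and pessimistic values, and rare switching are from \citet{hu} and \citet{he}. Uncertainty-dependent weights are from \citet{zhougu}. Treating the squared and pessimistic targets by the same splitting is from \citet{zhao26}. \citet{zhao23} also run several regressions in parallel, but divide the samples by uncertainty. The new ingredients here are the layers, the admission rule \eqref{eq:admit}, and the bound on the sum of the noisy dimensions (Lemma~\ref{lem:budget}).

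\paragraph{Other instance-dependent bounds}
The successor range was used for tabular MDPs by \citet{zanette}. For linear bandits with a fixed action set, \citet{zhaojin} go below the total variance by exploiting rounds with little noise, which is a different mechanism. Learning discretized value distributions is familiar from \citet{bellemare}, and \citet{wang} derive variance-dependent bounds for distributional methods. Our result shows that distributional information can give a guarantee stronger than the variance-dependent one.

\paragraph{Maximum overhang}
In bounding the overhang of a stack of blocks, \citet{paterson} showed that moving a constant mass to distance $m$ by local mean-preserving moves takes order $m^3$ moves; see also \citet{florescu}. The proof of Theorem~\ref{thm:moment} uses their potential, the spread $\E|X-X'|$. Our hard instance combines such local moves with the hypercube construction of \citet{dani} and \citet{zhou21}.

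\section{Conclusion}\label{sec:conc}

We introduced the local variance and an efficient algorithm, LAVA, whose regret in linear MDPs scales with it. This gives the optimal exponent $3/4$ for the successor range, and the optimal exponent under every moment bound of order $p\ge2$. Three questions remain. For $p>3$, our lower bound does not cover $d<12\min\{\sqrt\Phi,H^{1/3}\}$. We have not optimized the additive term. Finally, we have shown that $\LL$ gives the minimax rate on these classes, but not that it is optimal for each individual MDP.

\appendix
\begin{center}{\huge\bf Appendix}\end{center}

\paragraph{Overview}
Appendix~\ref{app:main} derives Theorem~\ref{thm:main} from four lemmas, which are proved in Appendix~\ref{app:lemmas}. Appendix~\ref{app:compare} proves Proposition~\ref{prop:compare}, which does not rely on the algorithm. Appendix~\ref{app:moment} proves Theorem~\ref{thm:moment}. Appendix~\ref{app:lower} contains the constructions for Proposition~\ref{prop:walk} and Theorem~\ref{thm:lower}. Appendix~\ref{app:aux} proves two concentration inequalities.

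\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We take $C_0$ large enough that $\log N\le\iota$, $|\mathcal I|\le\iota^2$ and $\kappa:=d\log(1+K^2)\le d\iota/2$. In every regression the weights satisfy $\sigma^{-2}\le K$, so the final Gram matrix $\Sigma$ has $\log\det(d\Sigma)\le\kappa$. Every sample that a regression uses has leverage $\ell_t\le\sqrt d/N\le1$. Summing over these samples,
\begin{equation}\label{eq:potential}
\sum_t\ell_t\le2\sum_t\log(1+\ell_t)=2\log\det(d\Sigma)\le d\iota .
\end{equation}
In particular $\gamma_{\alpha,j}^k\le d\iota$ and $\beta_{\alpha,j}^k\le12\sqrt d\,\iota$. Define the total bonus and the true layer variances at stage $h$ by
\[
b_h^k=\min\Big\{H,\ b_0^k+\sum_j\min_\alpha b_{\alpha,j}^k\Big\},\qquad b_{h,k}=b_h^k(z_{h,k}),\qquad v_{j,k}=C_h(j,j|z_{h,k}).
\]

\paragraph{Measurability}
The quantities $u_{j,k}$, $J_k^\alpha$, $\sigma_{\alpha,k}$, $\sigma_{0,k}$ and $\tau_k$ are determined before $R_{h,k}$ and $s_{h+1,k}$ are drawn. Lemma~\ref{lem:self} therefore applies to the noise of each regression for any fixed target, with $x_t=0$ for unused samples. We write $\E_k$ for the expectation given the first $k-1$ episodes and $s_{1,k}$. The functions $\oQ_h^k$, $\uQ_h^k$ and $b_h^k$ are fixed under $\E_k$.

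\subsection{High-Probability Events}

\begin{lem}[Covering]\label{lem:cover}
There is a deterministic set $\mathcal N$ of at most $e^{N/2}$ functions $\mathcal S\to[0,H]$ such that every $\oV_h^k$ and $\uV_h^k$ is uniformly within $1/(NK)$ of a member of $\mathcal N$.
\end{lem}

Let $\mathcal B$ be the event on which the following conclusions hold for all $h,\alpha,i,j$ and both $\psi\in\{c_j,c_j^2\}$.
\begin{enumerate}
\item That of Lemma~\ref{lem:self} with $x=\iota$, for the centered clipped rewards in regression $0$ and for the target $\psi(V_{h+1}^*)$ in regression $(\alpha,j)$.
\item That of Lemma~\ref{lem:self} with $x=N$, for every target $\psi(\widetilde V)-\psi(V_{h+1}^*)$ with $\widetilde V\in\mathcal N$ in regression $(\alpha,j)$.
\item That of Lemma~\ref{lem:mult} with $x=\iota$, for the sequences $\min\{v_{i,k},v_{j,k}\}\in[0,1]$, $\sum_hb_{h,k}\in[0,H^2]$ and $\sum_hg_{h,k}\in[0,H^2]$.
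\end{enumerate}
The constants $M$ for Lemma~\ref{lem:self} are given in Appendix~\ref{app:valid}. By a union bound, $\mathcal B$ fails with probability $\mathcal O(H^3K\iota^2e^{-\iota})$, which is at most $\delta$ for large $C_0$.

\begin{lem}[Optimism and variance estimates]\label{lem:valid}
On $\mathcal B$, the following hold for all $k,h,\alpha,j$.
\begin{enumerate}
\item[(a)] We have $|\widehat r^{\,k}-r_h|\le b_0^k$. Also $|\widehat\PP_{\alpha,j}^kf-\PP_hf|\le b_{\alpha,j}^k$ for $f=\psi(V)$, where $\psi\in\{c_j,c_j^2\}$ and $V\in\{\oV_{h+1}^k,\uV_{h+1}^k\}$.
\item[(b)] $\uQ_h^k\le r_h+\PP_h\uV_{h+1}^k\le Q_h^*\le r_h+\PP_h\oV_{h+1}^k\le\oQ_h^k$.
\item[(c)] $v_{j,k}+Ng_{h,k}+1/K\le u_{j,k}\le v_{j,k}+\epsilon_{h,k}$, where $\epsilon_{h,k}=6b_{h,k}+(N+2)g_{h,k}+1/K$.
\end{enumerate}
\end{lem}

\subsection{Regret Analysis}

The next lemma is the reason that layering helps. Each of the $H$ layers could have noisy dimension of order $d$, but together they have only about $wd$.

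\begin{lem}[Sum of noisy dimensions]\label{lem:budget}
For every stage and every $\alpha=(q,w)$, we have $\sum_{j=1}^H\gamma_{\alpha,j}^{K+1}\le wd\iota$.
\end{lem}

\begin{lem}[Sum of bonuses]\label{lem:bonus}
Let $E_h=\sum_k\epsilon_{h,k}\ge1$. On $\mathcal B$, for every $h$,
\[
\sum_{k=1}^Kb_{h,k}=\TO\Big(d\sqrt{K(\LL_h+\sigma_R^2)}+dH\sqrt{E_h}+NH^2d^{3/2}\Big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\mathcal B$. Let $k'\le k$ be the last update. No determinant has doubled since $k'$, so $\Sigma^k\preceq2\Sigma^{k'}$ for every Gram matrix. The radii are nondecreasing, and hence $b_h^{k'}\le\sqrt2\,b_h^k$. By \eqref{eq:Q} and Lemma~\ref{lem:valid}(a) at episode $k'$,
\begin{equation}\label{eq:residual}
\oQ_h^k-r_h-\PP_h\oV_{h+1}^k\le3b_h^k,\qquad r_h+\PP_h\uV_{h+1}^k-\uQ_h^k\le3b_h^k .
\end{equation}
The truncation in $b_h^k$ is harmless because both left sides are at most $H$.

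Let $B=\sum_{h,k}b_{h,k}$. On $\mathcal B$ we have $\sum_k\E_k\sum_hb_{h,k}\le2B+2H^2\iota$. Since $\pi_k$ is greedy, optimism and \eqref{eq:residual} give
\[
\Reg(K)\le\sum_k(\oV_1^k-V_1^{\pi_k})(s_{1,k})\le3\sum_k\E_k\sum_hb_{h,k}\le6B+6H^2\iota .
\]
Greediness also gives $(\oV_h^k-\uV_h^k)(s_{h,k})\le g_{h,k}$. So \eqref{eq:residual} implies $\E_kg_{h,k}\le\E_kg_{h+1,k}+6\E_kb_{h,k}$, with $g_{H+1,k}=0$. It follows that $\E_k\sum_hg_{h,k}\le6H\,\E_k\sum_hb_{h,k}$. Using $\mathcal B$ again, $\sum_{h,k}g_{h,k}=\TO(H(B+H^2))$, and therefore $\sum_hE_h=\TO(NH(B+H^2))$.

Sum Lemma~\ref{lem:bonus} over $h$ and apply the Cauchy--Schwarz inequality:
\[
B=\TO\Big(d\sqrt{HK\LL}+dH\sigma_R\sqrt K+dH^2\sqrt{N(B+H^2)}+NH^3d^{3/2}\Big).
\]
Since $B\le a\sqrt B+b$ implies $B\le a^2+2b$, we obtain $B=\TO(d\sqrt{HK\LL}+dH\sigma_R\sqrt K+d^2H^4N)$. Finally, $d^2H^4N=\TO(d^5H^7)$.
\end{proof}

\section{Omitted Proofs in Appendix~\ref{app:main}}\label{app:lemmas}

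\subsection{Proof of Lemma~\ref{lem:cover}}

There are at most $H(H\iota^2+1)$ Gram matrices, each with $\log\det(d\Sigma)\le\kappa$. So there are $\mathcal O(dH^2\iota^3)$ updates. Each new function in \eqref{eq:Q} is determined by at most $H\iota^2+1$ coefficient vectors and as many matrices of the form $\text{radius}\times\Sigma^{-1/2}$.

The matrices have norm at most $12d\iota$, and the transition coefficients have norm at most $dK^2$. The reward coefficient has norm at most $\sqrt d\sum_t\|\phi_t\|_{0,t}(1+\tau_t)/\sigma_{0,t}^2\le2dK$. Changing every entry by at most $\varepsilon$ changes the function by at most $4dH\varepsilon$, and taking minima and maxima preserves this bound.

Hence a value function has $\mathcal O(d^3H^3\iota^5)$ real parameters, and it suffices to round each of them to one of $e^{\mathcal O(\iota)}$ values. This gives $\log|\mathcal N|=\mathcal O(d^3H^3\iota^6)$, which is at most $N/2$ for large $C_0$. \qed

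\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

We use the elementary fact that
\begin{equation}\label{eq:proj}
\Big\|\sum_tx_ty_t\Big\|_{\Sigma^{-1}}\le\Big(\sum_ty_t^2\Big)^{1/2}\quad\text{whenever }\Sigma\succ\sum_tx_tx_t^\top .
\end{equation}
Every true coefficient vector has norm at most $\sqrt d$. So the ridge penalty contributes at most $1$ to the estimation error in the $\Sigma$-norm.

\paragraph{Rewards}
Clipping does not increase variance. A centered clipped reward has absolute value at most $1+2\tau_t$, and $\sqrt{\ell_{0,t}}(1+2\tau_t)/\sigma_{0,t}\le3\sqrt d=:M$. By Lemma~\ref{lem:self} and \eqref{eq:potential}, the noise contributes at most $5\sqrt d\,\iota$. The bias of a clipped reward is at most $\sigma_R^2/\tau_t\le\sigma_{0,t}\sqrt{\ell_{0,t}/d}$. By \eqref{eq:proj}, the biases contribute at most $\sqrt\iota$. The total error is at most $7\sqrt d\,\iota$, which proves the first claim of (a).

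For the other claims we use induction on $k$ and, for fixed $k$, backward induction on $h$.

\paragraph{Claim (a)}
Let $t<k$. By monotonicity in the episode and (b) at $(k,h+1)$, both $V$ and $V_{h+1}^*$ lie between $\uV_{h+1}^t$ and $\oV_{h+1}^t$; for $h=H$ this is trivial. By (b) at $(t,h)$, it follows that $\PP_h|V-V_{h+1}^*|(z_{h,t})\le g_{h,t}$. Choose $\widetilde V\in\mathcal N$ within $1/(NK)$ of $V$ and write
\[
f=\psi(V_{h+1}^*)+\big[\psi(\widetilde V)-\psi(V_{h+1}^*)\big]+\big[\psi(V)-\psi(\widetilde V)\big]=:f_1+f_2+f_3 .
\]
Put $\gamma=\gamma_{\alpha,j}^k$ and
\[
W_i=\Big\|\sum_{t\in T_{\alpha,j}^k}\sigma_{\alpha,t}^{-2}\phi_t\big(f_i(s_{h+1,t})-\PP_hf_i(z_{h,t})\big)\Big\|_{\alpha,j,k}.
\]
We bound these three terms using $\sigma_{\alpha,t}^2\ge q$ and (c) at the earlier episodes.
\begin{itemize}
\item Squaring is $2$-Lipschitz on $[0,1]$, so $\VV_hf_1(z_{h,t})\le4v_{j,t}\le4u_{j,t}$. Lemma~\ref{lem:self} with $M=1/N$ gives $W_1\le4\sqrt{\iota\gamma}+1$.
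\item We have $\VV_hf_2(z_{h,t})\le\PP_h|f_2|(z_{h,t})\le2(g_{h,t}+1/(NK))\le2u_{j,t}/N$. Lemma~\ref{lem:self} with $M=2/N$ and $x=N$ gives $W_2\le3\sqrt\gamma+2$.
\item Since $|f_3|\le2/(NK)$, \eqref{eq:proj} gives $W_3\le4/N\le1$.
\end{itemize}
Together with the ridge term, the error in the $\Sigma_{\alpha,j}^k$-norm is at most $7\sqrt{\iota\gamma}+5$. This proves (a).

\paragraph{Claim (b)}
The two middle inequalities follow from (b) at stage $h+1$. The outer ones hold for the initial functions. If they hold for $\oQ_h^{k-1}$ and $\uQ_h^{k-1}$, they remain true for these functions when $\oV_{h+1}$ decreases and $\uV_{h+1}$ increases. They hold for the new functions in \eqref{eq:Q} by (a), because the layers of a value function add up to that function.

\paragraph{Claim (c)}
We evaluate everything at $z_{h,k}$ and drop stage indices. Let $U=U_j^k[c_j^2(\oV)]$, $L=L_j^k[c_j(\uV)]$ and $b=\min_\alpha b_{\alpha,j}^k$. By (a) and (b),
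\[
0\le U-\PP c_j^2(V^*)\le2b+2\PP(\oV-V^*),\qquad 0\le\PP c_j(V^*)-L\le2b+\PP(V^*-\uV).
\]
Since $L\in[0,1]$ and $\PP(\oV-\uV)\le g_{h,k}$, we get $v_{j,k}\le U-L^2\le v_{j,k}+6b+2g_{h,k}$. As $U-L^2\le1$, we may replace $b$ by $b_{h,k}$. Now use \eqref{eq:u}. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}

Let $T$ be the set of episodes admitted by $\alpha$, and let $T_j\subseteq T$ be those used by layer $j$. Consider an auxiliary regression that uses all of $T$ with the same weights. Let $\ell_k$ be its leverages, and put
\[
p_k=\log(1+\ell_k),\qquad p_{j,k}=\log(1+\ell_{\alpha,j,k}).
\]
Its Gram matrix dominates that of layer $j$ at all times. Comparing leverages gives $p_{j,k}\ge p_k$ for $k\in T_j$. Comparing the final determinants gives $\sum_{T_j}p_{j,k}\le\sum_Tp_k\le\kappa$, and so
\[
\sum_{k\in T_j}(p_{j,k}-p_k)\le\sum_{k\in T\setminus T_j}p_k .
\]
Let $a_{j,k}=\min\{1,u_{j,k}/q\}$, which equals $1$ on $T\setminus T_j$. Then
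\[
\gamma_{\alpha,j}^{K+1}\le2\sum_{k\in T_j}a_{j,k}p_{j,k}\le2\sum_{k\in T_j}a_{j,k}p_k+2\sum_{k\in T_j}(p_{j,k}-p_k)\le2\sum_{k\in T}a_{j,k}p_k .
\]
By \eqref{eq:admit}, $\sum_ja_{j,k}\le w$ for $k\in T$. Summing over $j$ gives the bound $2w\kappa\le wd\iota$. \qed

\subsection{Proof of Lemma~\ref{lem:bonus}}

\paragraph{Pairs of layers}
Let $M_{ij}=\sum_z\widetilde d_h(z)\min\{C_h(i,i|z),C_h(j,j|z)\}$. We first show that
\begin{equation}\label{eq:M}
n_{ij}^2M_{ij}\le8\LL_h,\qquad \sum_{i,j}M_{ij}\le4\G_h .
\end{equation}
If $|i-j|\le1$, then $M_{ij}\le C_h(j,j)$. If $j\ge i+2$, let $l=\lfloor(i+j)/2\rfloor$. By \eqref{eq:cov}, $C_h(i,l|z)+C_h(l,j|z)$ is a convex combination of $1-\E c_i(Y)$ and $\E c_j(Y)$. These two numbers bound $C_h(i,i|z)$ and $C_h(j,j|z)$ respectively. Hence $M_{ij}\le C_h(i,l)+C_h(l,j)$.

The first part of \eqref{eq:M} follows because $n_{il},n_{lj}\ge n_{ij}/2$. The second follows because a given pair arises at most twice as $(i,l)$ and at most twice as $(l,j)$, while each $C_h(j,j)$ is used at most three times. By Lemma~\ref{lem:valid}(c) and the event $\mathcal B$, we also have
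\begin{equation}\label{eq:pairs}
\sum_k\min\{u_{i,k},u_{j,k}\}\le2KM_{ij}+3\iota E_h .
\end{equation}

\paragraph{Assigning a regression}
For each $(k,j)$, let $q$ be the smallest grid value with $q\ge u_{j,k}$. Then let $w$ be the smallest grid value satisfying \eqref{eq:admit}. Call the resulting pair $\alpha(k,j)$, and put $m_{j,k}=\sum_i\min\{u_{i,k},u_{j,k}\}$. By construction $j\in J_k^{\alpha(k,j)}$ and $q\le2u_{j,k}$. Moreover $wq\le\max\{q,2\sum_i\min\{u_{i,k},q\}\}\le4m_{j,k}$. By the Cauchy--Schwarz inequality and $\sum_i1/n_{ij}\le\iota$,
\[
w^2q\le\frac{16m_{j,k}^2}{u_{j,k}}\le16\iota\sum_in_{ij}\min\{u_{i,k},u_{j,k}\}.
\]
Now fix $\alpha=(q,w)$ and let $A_j=\{k:\alpha(k,j)=\alpha\}$. Sum the last two bounds over $k\in A_j$, and use \eqref{eq:pairs} and \eqref{eq:M}. This gives
\begin{equation}\label{eq:counts}
\max_jw^2q|A_j|=\TO(K\LL_h+H^2E_h),\qquad \sum_jwq|A_j|=\TO(K\G_h+H^2E_h).
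\end{equation}

\paragraph{Summing the bonuses}
Considering the two cases in the definition of $\sigma_{\alpha,k}$, we have for $k\in A_j$
\[
\|\phi_k\|_{\alpha,j,k}\le\sqrt{q\,\ell_{\alpha,j,k}}+N\max_{i\in J_k^\alpha}\ell_{\alpha,i,k}.
\]
By \eqref{eq:potential}, the second term sums over $k$ to at most $NHd\iota$. Write $\gamma_j=\gamma_{\alpha,j}^{K+1}$. Since $u_{j,k}\ge q/2$ on $A_j$, we have $\sum_{k\in A_j}\ell_{\alpha,j,k}\le2\gamma_j$. Therefore
\begin{align*}
\sum_j\sum_{k\in A_j}b_{\alpha,j}^k(z_{h,k})
&\le\sum_j\big(7\sqrt{\iota\gamma_j}+5\big)\sqrt{2q|A_j|\gamma_j}+\TO(NH^2d^{3/2})\\
&=\TO\Big(d\sqrt{\max_jw^2q|A_j|}+\sqrt{d\sum\nolimits_jwq|A_j|}+NH^2d^{3/2}\Big),
\end{align*}
where the second line uses Lemma~\ref{lem:budget} and the Cauchy--Schwarz inequality. Insert \eqref{eq:counts} and the bound $\G_h=\TO(d\LL_h)$ of Proposition~\ref{prop:compare}. Then sum over the at most $\iota^2$ values of $\alpha$. This bounds the transition bonuses as claimed.

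For the rewards, $\|\phi_k\|_{0,k}\le\sqrt{(\sigma_R^2+1/K)\ell_{0,k}}+N\ell_{0,k}$. So \eqref{eq:potential} gives $\sum_kb_0^k(z_{h,k})=\TO(d\sigma_R\sqrt K+Nd^{3/2})$. \qed

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

Fix $h$ and $z$. Let $Y,Y'$ be independent copies of $V_{h+1}^*(s')$, with mean $m_z$ and variance $\varsigma_z^2$. Put $D=(Y'-Y)_+$ and $D_i=(c_i(Y')-c_i(Y))_+\in[0,1]$. The layers are nondecreasing functions, so
\[
\sum_iD_i=D,\qquad C_h(i,j|z)=\E D_iD_j,\qquad \varsigma_z^2=\E D^2 .
\]

\paragraph{The first inequality}
If $i<j$ and $D_iD_j>0$, then $D_l=1$ for all $i<l<j$. Hence $D\ge D_i+D_j+n_{ij}-2\ge n_{ij}\sqrt{D_iD_j}$. For $i=j$ we have $D\ge D_i$. Thus $n_{ij}^2C_h(i,j|z)\le\varsigma_z^2$ for all $i,j$, and averaging over $z$ gives $\LL_h\le\G_h$.

\paragraph{The second inequality}
Let $r>0$. Suppose that $z_1,\dots,z_M$ have $\varsigma_{z_a}\le r$, and that their means are more than $4r$ apart. The intervals $[m_{z_b}-2r,m_{z_b}+2r]$ are disjoint. Consider the matrix whose $(a,b)$ entry is the probability, under $z_a$, that $Y$ lies in the $b$-th interval. By Chebyshev's inequality its diagonal entries are at least $3/4$, so it is strictly diagonally dominant and nonsingular. In a linear MDP its rank is at most $d$. Hence $M\le d$, and $\{m_z:\varsigma_z\le r\}$ is covered by $d$ intervals of radius $4r$.

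Let $I_n$ be the set of layers $i$ for which some $z$ has $\varsigma_z\le41n$ and $|i-m_z|\le41n$. The previous paragraph shows that $|I_n|=\mathcal O(dn)$.

Call $(Y,Y')$ good if $4D\ge\max\{\varsigma_z,|Y-m_z|\}$. The outcomes that are not good contribute at most $\varsigma_z^2/8$ to $\E D^2$. For a good outcome, expand $D^2=\sum_{i,j}D_iD_j$. The terms with $n_{ij}\le D/8$ add up to at most $D^2/4$. Every other nonzero term has $\varsigma_z\le4D\le32n_{ij}$ and $|i-m_z|\le5D+1\le41n_{ij}$, so that $i\in I_{n_{ij}}$. The pairs with $i\in I_{n_{ij}}$ thus carry at least $\frac34\cdot\frac78\ge\frac12$ of $\varsigma_z^2$. Averaging over $z$,
\[
\G_h\le2\sum_{i,j:\ i\in I_{n_{ij}}}C_h(i,j)\le4\sum_{n=1}^H|I_n|\frac{\LL_h}{n^2}=\mathcal O(d\log(2H))\,\LL_h .\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

Regard the policies and initial states as fixed. Draw $k$ uniformly from $[K]$ and run $\pi_k$ from $s_{1,k}$, so that the stage-$h$ pair $z_h=(s_h,a_h)$ has law $\widetilde d_h$. Let $X_h=V_h^*(s_h)$ and $\bar X_h=\PP_hV_{h+1}^*(z_h)$. Mean rewards are nonnegative, so $0\le\bar X_h\le X_h\le H$. Since $\E\bar X_h=\E X_{h+1}$,
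\begin{equation}\label{eq:drift}
\sum_h\E(X_h-\bar X_h)=\E X_1\le H .
\end{equation}
It follows that $\LL\le\G=\sum_h\E(X_{h+1}^2-\bar X_h^2)\le\sum_h\E(X_h^2-\bar X_h^2)\le2H^2$. It remains to prove $\LL\le45H\Phi^{\rho(p)}$. Because $\Phi_3\le\Phi_p$ for $p\ge3$, we may assume $2\le p\le3$.

\paragraph{The spread}
Let $\mathrm{sp}(X)=\E|X-X'|$, where $X'$ is an independent copy of $X$. Let $\Gamma_h=\mathrm{sp}(X_{h+1})-\mathrm{sp}(\bar X_h)$ be the spread created by the transition at stage $h$. We have $\mathrm{sp}(X_h)\le\mathrm{sp}(\bar X_h)+2\E(X_h-\bar X_h)$ and $X_{H+1}=0$. So \eqref{eq:drift} gives
\begin{equation}\label{eq:spread}
\sum_h\Gamma_h\le2H .
\end{equation}
Let $z,z'$ be independent draws from $\widetilde d_h$. Let $Y,Y'$ be their conditionally independent next values, with distribution functions $F,F'$. Given $z$ and $z'$,
\[
\E|Y-Y'|=\int\big[F(1-F')+F'(1-F)\big],\qquad |\E Y-\E Y'|\le\int|F-F'| .
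\]
Subtracting and averaging gives
\begin{equation}\label{eq:gain}
\Gamma_h\ge\int\E\Big[2\min\{F(x),F'(x)\}\big(1-\max\{F(x),F'(x)\}\big)\Big]\,dx\ge0 .
\end{equation}

\paragraph{Local variance creates spread}
Fix $j\ge i+2$. Put $n=j-i-1$, $y_z=C_h(i,j|z)$ and $y=C_h(i,j)$. By \eqref{eq:cov}, $y_z\le\Pr(Y<i\,|\,z)\Pr(Y>j-1\,|\,z)$. Markov's inequality for the difference of two successors of $z$ then gives $y_z\le(\Phi/n)^p$. The same bound on $y_z$ also gives $y_z\le\min\{F(x),1-F(x)\}$ for every $x\in[i,j-1]$.

Fix such an $x$, and split the pairs $z$ into two classes according to whether $F(x)\le1/2$. If $z$ and $z'$ are in the same class, the bracket in \eqref{eq:gain} is at least $\min\{y_z,y_{z'}\}\ge y_zy_{z'}(n/\Phi)^p$. Let $y_1$ and $y_2$ be the contributions of the two classes to $y$. The expectation in \eqref{eq:gain} is then at least $(y_1^2+y_2^2)(n/\Phi)^p\ge\frac12y^2(n/\Phi)^p$. Integrating over $x\in[i,j-1]$, we obtain
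\[
y^2\le2\Gamma_h\Phi^pn^{-p-1},\qquad\text{in addition to}\qquad y\le\Phi^pn^{-p}.
\]
Raise these to the powers $p-2$ and $3-p$ and multiply. The result is $y^{p-1}\le(2\Gamma_h)^{p-2}\Phi^pn^{-2(p-1)}$, and hence
\[
n^2y\le(1+2\Gamma_h)\,\Phi^{p/(p-1)} .
\]
Here $n_{ij}=n+2\le3n$. For $|i-j|\le1$ we have $n_{ij}^2C_h(i,j)\le1$. Thus $\LL_h\le9(1+2\Gamma_h)\Phi^{p/(p-1)}$, and \eqref{eq:spread} gives $\LL\le45H\Phi^{p/(p-1)}$. The regret bound follows from Theorem~\ref{thm:main}. \qed

\section{Proofs of Proposition~\ref{prop:walk} and Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Ladders}

Let $H\ge4$ and $H'=\lfloor(H-1)/3\rfloor\ge H/6$. A \emph{ladder} has rungs $0,\dots,m$, a spacing $\Delta$ with $m\Delta\le H'$, an initial law $\nu_1$, and Markov kernels $P_1,\dots,P_{H'}$ on the rungs. We require $\Delta|D_t(i)|\le1/2$, where $D_t(i)$ is the expected displacement from rung $i$ under $P_t$. An episode runs as follows.
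\begin{enumerate}
\item At stage $1$, every state has reward $0$ and moves to a rung drawn from $\nu_1$.
\item For $H'$ stages, rung $i$ stays in place with reward $1-i\Delta/H'$.
\item For $H'$ \emph{active} stages $t=1,\dots,H'$, rung $i$ moves by $P_t$ with reward $\frac12-\Delta D_t(i)$.
\item For $H'$ stages, rung $i$ stays in place with reward $i\Delta/H'$. In any remaining stages it stays in place with reward $0$.
\end{enumerate}
All rewards lie in $[0,1]$. By backward induction, the value $V^0$ of rung $i$ before and after each active stage is $i\Delta$ plus a constant depending on the stage. At stage $2$ all rungs have the same value. With one-hot features, a ladder is a linear MDP of dimension $m+1$ in which actions have no effect.

\subsection{Proof of Proposition~\ref{prop:walk}}

At each active stage, let every interior rung move up or down with probability $1/2$ each. Let the two end rungs move inward with probability $1/(2m)$. The drift condition holds because $\Delta\le m$. Take $\nu_1$ to be the stationary law, which gives mass $1/(3m-1)$ to each interior rung and $m/(3m-1)$ to each end. Then $\Phi_{\rm succ}=2\Delta$, and at each active stage $\G_h\ge\Delta^2(m-1)/(3m-1)\ge\Delta^2/5$.

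The covariance $C_h(i,j|z)$ is at most the probability that two successors differ. So each rung contributes at most $1/m$ to $C_h(i,j)$. Since $\Delta\ge1$, layer $i$ is nonconstant on the successors of only $\mathcal O(1)$ rungs. Finally, $C_h(i,j)=0$ if $n_{ij}>2\Delta+2$. Hence $\LL_h=\mathcal O(\Delta^2/m)$ at the active stages, and $\LL_h=0$ at the others. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters}
Let $\Lambda=\min\{\Phi^{\rho(p)},H\}\ge1$, and set
\[
(m,\Delta,\eta)=\begin{cases}\big(2,\ \Lambda/16,\ 1/(32\Lambda)\big),&p\le3,\\[2pt]
\big(\lfloor2\Lambda^{1/3}\rfloor,\ \Lambda^{2/3}/16,\ 1/(16m)\big),&p>3.\end{cases}
\]
In both cases $2\le m\le d/4-1$ and $m\Delta\le H'$, and
\begin{equation}\label{eq:params}
\frac1{32H}\le\eta\le\min\Big\{\frac1{16m},\frac m{32\Delta}\Big\},\qquad \eta\Delta^2\ge2^{-13}\Lambda .
\end{equation}
Let $n=d-m-1\ge3d/4$ and $\varepsilon=1/(8\sqrt{\eta K})$. The condition on $K$ gives $\varepsilon n\le1/(4H^2)$.

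\paragraph{The base ladder}
Let $\nu_1$ give mass $1/4$ to each end and $1/(2(m-1))$ to each interior rung. At active stage $t$, one rung $i_t$ is \emph{live}, where $i_t$ cycles through $1,\dots,m-1$. The live rung sends mass $\eta$ to each of its neighbors. Each end sends mass $\eta/(m-1)$ inward, and all other mass stays in place. Write $e_i$ for the unit vector of rung $i$. After $i$ steps of the first cycle, the law is
\[
\nu_1+\eta(e_0-e_1-e_i+e_{i+1})+\frac{i\eta}{m-1}(e_1-e_0+e_{m-1}-e_m).
\]
This equals $\nu_1$ at $i=m-1$, so the laws $\nu_t$ before the active stages are periodic. They satisfy $\nu_t\ge\nu_1-2\eta$ in every coordinate. So each interior rung always has mass at least $1/(4m)$, and each end has mass at least $1/8$.

These flows therefore define kernels $P_t$. The live rung moves to each neighbor with probability $\omega_t=\eta/\nu_t(i_t)\le1/4$. Each end moves with probability at most $16\eta/m\le\min\{1,1/(2\Delta)\}$, so the drift condition holds.

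\paragraph{The perturbed MDPs}
Let $\mathcal A=\{\pm1\}^n$ and $\vartheta=(\vartheta_t)_{t\le H'}$ with $\vartheta_t\in\{\pm1\}^n$. In the MDP $\mathcal M_\vartheta$, action $a$ moves the live rung at active stage $t$ to $i_t\pm1$ with probability $\omega_t(1\pm\varepsilon\langle a,\vartheta_t\rangle)$. Everything else, including the rewards, is as in the base ladder.

To see that $\mathcal M_\vartheta$ is linear, take $m+1$ states. At each stage identify them with the rungs, in such a way that the live rung is always the same state $\star$. Put
\[
\phi(s,a)=2^{-1/2}\big(e_s,\ \mathbf 1\{s=\star\}\,a/\sqrt n\big)\in\mathbb R^d .
\]
The first $m+1$ coordinates of $\mu_h$ and $\theta_h$ are $\sqrt2$ times the transition laws and rewards of the base ladder. At active stage $t$, the last $n$ coordinates of $\mu_h$ are $\sqrt{2n}\,\omega_t\varepsilon\vartheta_{t,l}(e_{i_t+1}-e_{i_t-1})$ for $l\in[n]$. All other coordinates are zero. Then $\|\theta_h\|^2\le d$, and for $|f|\le1$ we have $\|\sum_sf(s)\mu_h(s)\|^2\le2(m+1)+8(\omega_t\varepsilon n)^2\le d$.

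\paragraph{The moment condition}
The perturbation changes the one-step expectation of $V^0$ by at most $2\Delta\omega_t\varepsilon n\le\Delta/(8H^2)$. Hence $|V_h^*-V_h^0|\le\Delta/(8H)$ for all $h$. At stage $1$, the values of the successors thus differ by at most $1\le\Phi$. At an active stage they differ by at most $3\Delta$. All other stages are deterministic.

If $p>3$, then $3\Delta\le\Lambda^{2/3}\le\Phi$, so $\Phi_p\le\Phi$. If $p\le3$, then $m=2$ and $\nu_t=\nu_1$, and every rung moves with probability $4\eta$. Two successors then differ with probability at most $8\eta\le1/\Lambda$. The $p$-th moment of their value difference is at most $\Lambda^{p-1}\le\Phi^p$, so again $\Phi_p\le\Phi$.

\paragraph{The regret}
Draw $\vartheta$ uniformly. By conditioning on its random seed, we may take the algorithm to be deterministic. The expected regret is the expected sum of the gaps $V_h^*(s_{h,k})-Q_h^*(z_{h,k})$. Say that an episode makes a $(t,l)$-mistake if it visits the live rung at active stage $t$ and plays $a_l\ne\vartheta_{t,l}$ there. The optimal values of the two neighbors differ by at least $\Delta$, so each mistake adds at least $2\varepsilon\omega_t\Delta$ to the gap.

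Given the earlier episodes, every trajectory has probability between $1/2$ and $2$ times its probability in the base ladder, because $(1\pm\varepsilon n)^H\in[1/2,2]$. Fix $(t,l)$ and all other coordinates of $\vartheta$. Let $\mathbf P_\pm$ be the laws of the whole interaction for $\vartheta_{t,l}=\pm1$. The two transition laws at the live rung have $\chi^2$-divergence at most $16\varepsilon^2\omega_t$. The expected number of visits to it at active stage $t$ is at most $2K\nu_t(i_t)$. By the chain rule,
\[
\mathrm{KL}(\mathbf P_+\|\mathbf P_-)\le32\varepsilon^2\eta K=1/2 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $\xi_k\in[0,1]$ be the probability, in the base ladder, that episode $k$ plays $a_l=1$ at active stage $t$, given the earlier episodes and a visit to the live rung. This is a function of the earlier episodes that does not depend on $\vartheta$. Averaged over the two signs, the probability of a $(t,l)$-mistake in episode $k$ is at least
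\[
\frac{\nu_t(i_t)}4\big(\E_-\xi_k+\E_+(1-\xi_k)\big)\ge\frac{\nu_t(i_t)}8 .
\]
Sum over $k$, $t$ and $l$, and use $\omega_t\nu_t(i_t)=\eta$. The average regret is at least
\[
\frac14H'nK\varepsilon\eta\Delta=\frac1{32}H'n\sqrt{\eta\Delta^2K}\ge c\,dH\sqrt{\Lambda K},
\]
by \eqref{eq:params}. Some $\mathcal M_\vartheta$ has at least the average regret. \qed

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is a self-normalized Bernstein inequality. Its proof is the hyperbolic cosine argument of \citet{pinelis}.

\begin{lem}\label{lem:self}
Let $x_t\in\mathbb R^d$ be $\mathcal F_t$-measurable, and let $y_t$ be $\mathcal F_{t+1}$-measurable with $\E[y_t|\mathcal F_t]=0$. Put $Z_k=I/d+\sum_{t<k}x_tx_t^\top$, $\ell_t=\|x_t\|_{Z_t^{-1}}^2$ and $S_k=\sum_{t\le k}\ell_t\E[y_t^2|\mathcal F_t]$. Suppose that $\sqrt{\ell_t}\,|y_t|\le M$. For $x\ge1$, with probability at least $1-2Ke^{-x}$,
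\[
\Big\|\sum_{t\le k}x_ty_t\Big\|_{Z_{k+1}^{-1}}\le2\sqrt{S_kx}+Mx\qquad\text{for all }k\le K .
\]
\end{lem}

\begin{proof}
Let $\xi_k=Z_{k+1}^{-1/2}\sum_{t\le k}x_ty_t$. Then $\xi_k=A_k\xi_{k-1}+\zeta_k$, where $A_k=Z_{k+1}^{-1/2}Z_k^{1/2}$ is an $\mathcal F_k$-measurable contraction. The vector $\zeta_k$ is conditionally centered, and $\|\zeta_k\|\le\sqrt{\ell_k}\,|y_k|$.

The function $\Psi(u)=\cosh\|u\|$ has Hessian at most $\Psi(u)I$, and $\Psi(u+v)\le e^{\|v\|}\Psi(u)$. For $\|v\|\le1$, Taylor's formula therefore gives
\[
\Psi(u+v)\le\Psi(u)+\langle\nabla\Psi(u),v\rangle+(e-2)\|v\|^2\Psi(u).
\]
So $\Psi(\lambda\xi_k)e^{-\lambda^2S_k}$ is a supermartingale for $0<\lambda\le1/M$. By Ville's inequality, $\|\xi_k\|\le\lambda S_k+x/\lambda$ for all $k$, except with probability $2e^{-x}$. Take a union bound over $\lambda=1/(iM)$ with $i\in[K]$. Then choose $i=\max\{1,\lceil\sqrt{S_k/x}/M\rceil\}$, which is at most $K$ because $S_k\le KM^2$.
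\end{proof}

\begin{lem}\label{lem:mult}
Let $X_1,\dots,X_K\in[0,M]$ be adapted to a filtration, with conditional means $m_k$. With probability at least $1-2e^{-x}$, both $\sum_kX_k\le2\sum_km_k+2Mx$ and $\sum_km_k\le2\sum_kX_k+2Mx$.
\end{lem}

\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp(\sum_k(X_k-2m_k)/M)$ and $\exp(\sum_k(m_k/2-X_k)/M)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\end{document}
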